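# Optimal Ternary Locality Sensitive Hashing and the Width of TCAM Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A ternary content addressable memory (TCAM) compares a key with all of its stored words over $\{0,1,*\}$ in one step. Shinde, Goel, Gupta and Dutta introduced ternary locality sensitive hashing (TLSH). With it they answered Euclidean $c$-approximate near neighbor queries on $n$ points by one lookup in a TCAM of width $O((\log n)^{c^2/(c^2-1)}(\log\log n)^{3/2})$.

We construct a better TLSH family and prove that it is asymptotically optimal, including the leading constant. Storing $n^{\eta}$ rows per point then gives width $O(\log n)$ with a single lookup, for all fixed $c>1$ and $\eta>0$. We also prove a lower bound for data-independent encodings with arbitrarily dependent coordinates. With polylogarithmically many rows per point and lookups, they need width $(\log n)^{1+1/\lfloor c^2\rfloor-o(1)}$. This exponent meets the upper bound as $c^2$ increases to any integer $k\ge2$.

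## 1. Introduction

Near neighbor search in high dimensions is usually solved by locality sensitive hashing (LSH) [11], whose query time is a power of the database size $n$. A TCAM avoids this cost by searching all its rows in parallel, with the symbol $*$ matching both 0 and 1. The scarce resource is then the *width* of a row, measured in ternary symbols, or *ternions*.

Shinde et al. [17] project points onto a Gaussian direction, cut the line into intervals of length $\delta$, and label these $0,*,1,*,\ldots$ periodically. Two points *conflict* if one is labelled 0 and the other 1. Write
$$\Lambda(y)=\sqrt{2/\pi}\;y^{-3}e^{-y^2/2}.$$
Their main theorem says that pairs within distance 1 conflict with probability at most $\Lambda(\delta)/2$, while pairs at distance at least $c$ conflict with probability at least $\Lambda(\delta/c)/10$. Independent repetition gives the width quoted in the abstract. They obtain width $O(\log n)$ only for $c^2=\Omega(\log\log n)$.

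We strengthen these results in three ways.

1. **The optimal family (Theorem 1).** The conflict probabilities $\Lambda(\delta)$ and $(1-o(1))\Lambda(\delta/c)$ are achievable, and no family that works in every dimension does asymptotically better.
2. **Smaller widths (Theorem 5).** We find the optimal width for independent ternions up to a factor $1+o(1)$. We also trade rows for width, reaching $O(\log n)$ for every fixed $c>1$.
3. **Dependent ternions (Theorem 6).** Logarithmic width at fixed $c$ requires polynomially many rows per point or lookups, however the ternions are correlated.

The construction is simple. Almost every conflict comes from a pair that barely crosses a wildcard interval, so the interiors of the 0 and 1 intervals contribute almost nothing. Making these intervals thin doubles the density of useful crossings. With one row per point this saves a constant factor in width. Most of our work goes into proving that no TLSH family saves more, and into limiting what dependent ternions can save.

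### 1.1 Organization

Section 2 fixes definitions. Section 3 constructs the family and proves its optimality. Section 4 gives the upper and lower bounds on width. Section 5 discusses earlier work, and Section 6 states what remains open.

## 2. Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and all maps are measurable. We write $\varphi$ for the standard normal density, $G$ for a standard Gaussian vector, and $\gamma$ for its law. Two ternions *match* if they do not conflict. Two words match if they match in every position.

**Definition 1 ($(1,c)$-NN problem).** Preprocess $n$ points of $\mathbb R^d$. If a query $q$ has a data point within distance 1, report a data point within distance $c$. If it has none within distance $c$, report "No".

**Definition 2 (TLSH family [17]).** A random function $h:\mathbb R^d\to\{0,1,*\}$ is a $(1,c,p_1,p_2)$-TLSH if $h(x)$ and $h(y)$ match with probability at least $p_1$ when $|x-y|\le1$, and at most $p_2$ when $|x-y|\ge c$. We call $(p_1,p_2)$ *achievable* if such a family exists for every $d$.

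**Definition 3 (Oblivious scheme).** An oblivious scheme of width $w$ is a random pair of maps, drawn independently of the database. One assigns $R$ *rows* in $\{0,1,*\}^w$ to each point. The other assigns $Q$ *keys* in $\{0,1,*\}^w$ to each query. The scheme *separates $n$ points* if, for every $n$-point database, query $q$ and data point $s$ with $|s-q|\le1$, the following hold together with probability at least $1/2$:

- **P1.** Some key of $q$ matches some row of $s$.
- **P2.** No key of $q$ matches a row of a data point at distance greater than $c$.

These are the two properties on which the analysis in [17] rests.

We use Borell's reverse hypercontractive inequality [4] in its two-set form (see [13]). If $G,G'$ are standard Gaussian vectors with correlation $\rho\in[0,1)$, then
$$\Pr[G\in A,\ G'\in B]\ \ge\ (\gamma(A)\gamma(B))^{1/(1-\rho)}.\tag{1}$$

## 3. Design and Analysis of an Optimal TLSH Family

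Let $\delta\ge1$ and $P=\delta+1$. Draw $G$ and an independent uniform shift $y_0\in[0,2P)$. For $x\in\mathbb R^d$ put $y=(G\cdot x+y_0)\bmod 2P$ and
$$h(x)=\begin{cases}0&\text{if } y\in[0,1),\\ 1&\text{if } y\in[P,P+1),\\ *&\text{otherwise.}\end{cases}$$
Call this family $\mathcal H_\delta$.

**Theorem 1.** *Fix $c>1$ and let $\delta\to\infty$. The $o(1)$ terms depend only on $c$ and $\delta$.*

1. ***Construction.*** *In every dimension, $\mathcal H_\delta$ is a $(1,c,p_1,p_2)$-TLSH with $1-p_1=\Lambda(\delta)$ and $1-p_2=(1-o(1))\Lambda(\delta/c)$.*
2. ***Optimality.*** *If $(p_1,p_2)$ is achievable and $1-p_1\le\Lambda(\delta)$, then $1-p_2\le(1+o(1))\Lambda(\delta/c)$.*

Part 2 assumes nothing about the shape of the regions labelled 0 and 1. It determines the exponential rate, the factor $\delta^{-3}$ and the constant. To prove it, we compare the heat flow between the two regions at times $1$ and $c^2$. We first set up notation and prove three lemmas.

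Let $\mathbb T=\mathbb R^d/M\mathbb Z^d$ and let $\Omega$ be a probability space. Let $\mathrm{vol}$ be the product probability measure on $\mathcal X=\Omega\times\mathbb T$. The heat semigroup is $P_tf(\omega,x)=\mathbb E f(\omega,x+\sqrt t\,G)$.

Let $f,g:\mathcal X\to(0,1]$ be bounded away from 0 and smooth in $x$, with each derivative bounded uniformly in $\omega$. For $t>0$ and $0\le s\le1$ define
$$F(t)=-\log\int fP_tg,\qquad \chi_s=-\log P_sf,\qquad \psi_s=-\log P_{1-s}g,$$
$$\log\mu_s=F(1)-\chi_s-\psi_s.\tag{2}$$
Each $\mu_s$ is a probability density. Let $(X_s)_{0\le s\le1}$ be stationary Brownian motion reweighted by $e^{F(1)}f(X_0)g(X_1)$. Then $X_s$ has density $\mu_s$, and time reversal exchanges $f$ and $g$. Inside probabilities and expectations, functions indexed by $s$ are evaluated at $X_s$. Put
$$U_s=-\nabla\chi_s(X_s),\quad V_s=-\nabla\psi_s(X_s),\quad a(s)=\mathbb E|U_s|^2,\quad b(s)=\mathbb E|V_s|^2,$$
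$$H(s)=\mathbb E\log\mu_s\ge0,\quad I(s)=\mathbb E|U_s+V_s|^2,\quad \mathcal E=-2F'(1),\quad \Theta=F(1)+F'(1).$$
Thus $\Theta$ is the derivative of $tF(t)$ at $t=1$.

The first two lemmas are known: see [3] for the gradient estimate and [8, 12] for the identities. We include short proofs.

**Lemma 2.** *For $s<1$, the function $D_s=2\psi_s-(1-s)|\nabla\psi_s|^2$ is nonnegative. As $\psi_s\to\infty$, it satisfies $D_s\ge\log(4\pi\psi_s)-2-o(1)$.*

*Proof.* We have $\sqrt u\,\nabla P_ug(x)=\mathbb E[G\,g(x+\sqrt u\,G)]$. Among $[0,1]$-valued functions of $G$ with a given mean, a half-space indicator maximizes the norm of this vector. Hence $\sqrt{1-s}\,|\nabla\psi_s|\le m$, where $m$ is the mean of a standard normal conditioned to exceed $z$, and $\int_z^\infty\varphi=e^{-\psi_s}$.

Jensen's inequality for $y\mapsto e^{my}$ under this conditional law gives $e^{m^2}\le e^{m^2/2+\psi_s}$. So $m^2\le2\psi_s$. The second claim follows from the normal tail expansions $m^2=z^2+2+o(1)$ and $2\psi_s=z^2+\log(2\pi z^2)+o(1)$. ∎

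**Lemma 3.** *The process $V_s$ is a martingale, $b$ is nondecreasing, and $a$ is nonincreasing. Moreover,*
$$(\mathbb E\chi_s)'=\tfrac a2,\qquad(\mathbb E\psi_s)'=-\tfrac b2,\qquad H'=\tfrac{b-a}2,\qquad I=a+b-2\mathcal E,\tag{3}$$
$$\Theta=\tfrac12\big(H(0)+H(1)\big)+\mathbb E\chi_0+\mathbb E\psi_1+\tfrac14\int_0^1I.\tag{4}$$
*In particular, $H$ is convex and $tF(t)$ is nondecreasing.*

*Proof.* The reweighted process is a Doob transform, so $dX_s=V_s\,ds+dB_s$ for a Brownian motion $B$. Itô's formula and the heat equation give
$$d\psi_s(X_s)=-\tfrac12|V_s|^2ds-V_s\cdot dB_s,\qquad dV_s=-\nabla^2\psi_s(X_s)\,dB_s.\tag{5}$$
With time reversal and (2), this proves the first sentence and the first three identities. Integration by parts gives $F'(1)=\frac12\mathbb E[U_s\cdot V_s]$, which is the fourth.

Taking expectations in (2) at $s=0$ and $s=1$ yields
$$F(1)-\mathbb E\chi_0-\mathbb E\psi_1=H(0)+\tfrac12\int_0^1 b=H(1)+\tfrac12\int_0^1 a.$$
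Average the two expressions and subtract $\mathcal E/2$ to get (4). Every term of (4) is nonnegative. Rescaling the torus moves any time $t$ to time 1, so $(tF)'\ge0$ everywhere. ∎

Monotonicity of $tF(t)$ already gives the exponential rate in Theorem 1. The rest requires a sharp lower bound on its derivative.

**Lemma 4.** *Fix $C>0$. Put $\lambda=\sqrt{2F(1)}$ and suppose that*
$$F(1-u)\ge\big(1+\min(u,\lambda^{-1/2})\big)F(1)-C\log\lambda\qquad(0\le u<1).\tag{6}$$
*Then, as $\lambda\to\infty$, uniformly in $\mathcal X,f,g$,*
$$\Theta\ge3\log\lambda+\tfrac12\log(2\pi)-\tfrac32-o(1).$$

*Proof.* Write $\ell=\log\lambda$. We may assume $\Theta\le4\ell$. Fix $\zeta\in(0,\frac12)$ and put $J=[\zeta,1-\zeta]$ and $\sigma_s=\sqrt{s(1-s)}$. All error terms depend only on $C,\zeta,\lambda$. In particular they are uniform for $s\in J$.

**Step 1: rough bounds.** Every term of (4) is $O(\ell)$. By convexity, $H=O(\ell)$ on $[0,1]$. Hence $\mathbb E|\log\mu_s|\le H(s)+2/e=O(\ell)$.

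By (3), $b-\mathcal E=I/2+H'$, and $\mathcal E=\lambda^2-2\Theta$. So the integral of $b-\lambda^2$ over any interval is $O(\ell)$. Since $b$ is monotone, $\int_0^1|b-\lambda^2|=O(\ell)$, and $|b-\lambda^2|=O(\ell)$ on $J$. Finally,
$$\mathbb ED_s=2\mathbb E\psi_1+\int_s^1(b(u)-b(s))\,du.$$
Thus $\int_0^1\mathbb ED_s\,ds=O(\ell)$, and $\mathbb ED_s=O(\ell)$ on $J$. By time reversal, the same bounds hold for $2\chi_s-s|U_s|^2\ge0$.

**Step 2: fluctuations along the motion.** Define $Y_s=\psi_s/\lambda-(1-s)\lambda/2$. Along the path,
$$|V_s|^2=\lambda^2+\frac{2\lambda Y_s-D_s}{1-s},\tag{7}$$
so (5) becomes
$$d\,\frac{Y_s}{1-s}=\frac{D_s}{2\lambda(1-s)^2}\,ds-\frac{V_s\cdot dB_s}{\lambda(1-s)}.\tag{8}$$
By (2), $\lambda Y_0=-\chi_0-\log\mu_0$, so $\mathbb E|Y_0|=O(\ell/\lambda)$. On $[0,1-\zeta]$, the drift in (8) contributes $O(\ell/\lambda)$ in $L^1$, and the stochastic integral is $O(1)$ in $L^2$. Hence $\mathbb E|Y_s|=O(1)$ there. Now (7) gives
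$$\int_0^{1-\zeta}\mathbb E\big(|V_s|/\lambda-1\big)^2ds\le\int_0^{1-\zeta}\mathbb E\,\big||V_s|^2/\lambda^2-1\big|\,ds=O(1/\lambda).$$

Let $e_s=V_s/|V_s|$, or a fixed unit vector if $V_s=0$. Put
$$\Gamma_s=-\int_0^s\frac{e_u\cdot dB_u}{1-u}.$$
By Lévy's characterization, $\Gamma$ is a centered Gaussian process with independent increments and variance $s/(1-s)$. From (8) and the Itô isometry,
$$\mathbb E\,|Y_s-(1-s)\Gamma_s|=O(\lambda^{-1/2})\qquad(s\in J).\tag{9}$$

By (2), $2\chi_s=s\lambda^2-2\lambda Y_s-2\log\mu_s$. Combine this with (7), (9) and Step 1. Up to errors that tend to zero in probability,
$$|V_s|=\lambda+\Gamma_s,\qquad |U_s|=\lambda-\tfrac{1-s}{s}\Gamma_s.$$
Fatou's lemma now gives, for $s\le s'$ in $J$,
$$b(s')-b(s)=\mathbb E|V_{s'}-V_s|^2\ge\mathbb E(|V_{s'}|-|V_s|)^2\ge\tfrac1{1-s'}-\tfrac1{1-s}-o(1),$$
$$I(s)\ge\mathbb E(|V_s|-|U_s|)^2\ge\tfrac1s+\tfrac1{1-s}-o(1).$$

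On $J$ define $\alpha(s)=a(s)-\mathcal E-\frac1s$ and $\beta(s)=b(s)-\mathcal E-\frac1{1-s}$. Extend both to $[0,1]$ by their values at the nearest endpoint of $J$. The last two displays and time reversal say that, for $s\le s'$,
$$\beta(s')\ge\beta(s)-o(1),\qquad\alpha(s)\ge\alpha(s')-o(1),\qquad\alpha+\beta\ge-o(1).\tag{10}$$

**Step 3: different times occupy different parts of space.** We claim that
$$\frac1{|J|}\int_J\big(H(s)+\log\sigma_s\big)ds\ge\ell+\log|J|-\tfrac12\log(2\pi e)-o(1).\tag{11}$$

Put $Z_s=Y_s/\sigma_s$. Call $(s,x)\in J\times\mathcal X$ *typical* if $|Z_s(x)|\le\ell^2$ and $|\log\mu_s(x)|\le\ell^3$. By Markov's inequality, $(s,X_s)$ is atypical with probability $O(\ell^{-2})$. For $i\in\mathbb Z$ let
$$A_{s,i}=\{x:(s,x)\text{ is typical and }i\le\ell Z_s(x)<i+1\}.$$

Suppose that $s'=s+u>s$ and $x\in A_{s,i}\cap A_{s',i}$. Then $Y_{s'}(x)-Y_s(x)\le\sigma_s/\ell+O(u\ell^2)$. By (2),
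$$\chi_s+\psi_{s'}=(1-u)F(1)-\log\mu_s+\lambda(Y_{s'}-Y_s).$$
Also $\int e^{-\chi_s-\psi_{s'}}=e^{-F(1-u)}$. Markov's inequality and (6) therefore give
$$\log\mathrm{vol}(A_{s,i}\cap A_{s',i})\le-\tfrac{\lambda^2}2\big(u+\min(u,\lambda^{-1/2})\big)+\frac{\lambda\sigma_s}{\ell}+C'(\lambda u\ell^2+\ell^3)\tag{12}$$
for a constant $C'$. For large $\lambda$, the right side decreases in $u$.

Let $\theta(s)=\int_\zeta^s du/\sigma_u$ and $\tau=(1+1/\ell)/(\lambda\ell)$. If $\theta(s')-\theta(s)\ge\tau$, then $u\ge\sigma_s\tau-O(\tau^2)$. In that case the right side of (12) is at most $-\lambda\sigma_s/\ell^2+O(\ell^3)\le-\sqrt\lambda$.

Fix $i$ and an offset $\theta_0$. There are $O(\lambda\ell)$ times $s\in J$ with $\theta(s)\in\theta_0+\tau\mathbb Z$. Their sets $A_{s,i}$ have pairwise intersections of volume at most $e^{-\sqrt\lambda}$, so their volumes sum to at most $1+o(1)$. Averaging over $\theta_0$ gives, uniformly in $i$,
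$$\int_J\mathrm{vol}(A_{s,i})\,\frac{ds}{\sigma_s}\le\frac{1+o(1)}{\lambda\ell}.$$
Multiply by $\lambda\sup_{[i/\ell,(i+1)/\ell]}\varphi$ and sum over $i$. This shows that $\lambda\varphi(Z_s(x))/\sigma_s$ has integral at most $1+o(1)$ over the typical pairs, with respect to $ds\otimes\mathrm{vol}$.

Take $s$ uniform in $J$, so that $(s,X_s)$ has density $\mu_s/|J|$. The log-sum inequality gives
$$\mathbb E\Big[\mathbf 1_{\rm typical}\log\frac{\mu_s\sigma_s}{|J|\,\lambda\,\varphi(Z_s)}\Big]\ge-o(1).$$
It also gives $\mathbb E[\mathbf 1_{\rm atypical}\log\mu_s]\ge p\log p=-o(1)$, where $p=O(\ell^{-2})$ is the probability of being atypical.

The function $\min(z^2,\ell^4)$ is $2\ell^2$-Lipschitz, and $(1-s)\Gamma_s/\sigma_s$ is standard normal. So (9) gives $\mathbb E[\mathbf 1_{\rm typical}Z_s^2]\le1+o(1)$. Since $p\ell=o(1)$, these three estimates prove (11).

**Step 4: combining the estimates.** At time $1-\zeta$ we have $|Y_{1-\zeta}|\le\sqrt\lambda$ with probability $1-O(\lambda^{-1/2})$. On this event, $2\psi_{1-\zeta}=(1+o(1))\zeta\lambda^2$. Lemma 2 thus gives $\mathbb ED_{1-\zeta}\ge\log(2\pi\zeta\lambda^2)-2-o(1)$. For $s\in J$, by (3),
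$$\begin{aligned}2\mathbb E\psi_s&=\mathbb ED_{1-\zeta}+\zeta\,b(1-\zeta)+\int_s^{1-\zeta}b\\&\ge(1-s)\mathcal E+\log\big(2\pi(1-s)\lambda^2\big)-1+\int_s^1\beta-o(1).\end{aligned}$$
Add the time-reversed bound for $2\mathbb E\chi_s$ and use (2):
$$2\Theta\ge2\big(H(s)+\log\sigma_s\big)+2\log(2\pi\lambda^2)-2+\int_0^s\alpha+\int_s^1\beta-o(1).$$

Average over $s\in J$. Let $v$ be the distribution function of the uniform law on $J$. The two integrals average to
$$\tfrac12\int_0^1(\alpha+\beta)+\int_0^1\big(v-\tfrac12\big)(\beta-\alpha).$$
Both terms are at least $-o(1)$ by (10); for the second, pair $u$ with $1-u$. With (11), we obtain
$$2\Theta\ge6\ell+\log(2\pi)-3+2\log|J|-o(1).$$
Let $\lambda\to\infty$ and then $\zeta\to0$. ∎

**Proof of Theorem 1.**

*Part 1.* If two projections differ by $t$, the conflict probability over the shift is
$$\tfrac1P\big(1-\operatorname{dist}(t,P+2P\mathbb Z)\big)_+.$$
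This is at most $(|t|-\delta)_+/P$, with equality for $|t|\le P$. For points at distance $r$, the difference $t$ is normal with variance $r^2$.

For $r\le1$, the conflict probability is at most
$$\frac2\delta\int_0^\infty u\,\varphi(\delta+u)\,du\le\frac{2\varphi(\delta)}{\delta^3}=\Lambda(\delta).$$
For $r=c$, it is at least
$$\frac{2c}P\int_0^{1/c}u\,\varphi(\delta/c+u)\,du=(1-o(1))\Lambda(\delta/c).$$
It increases on $c\le r\le\delta$, because the normal density at any $|t|\ge\delta$ increases with $r$ in that range.

For $r=\delta$, the density of $t$ modulo $2P$ is everywhere at least $\varphi(2)/\delta$. Convolution preserves this bound for all $r\ge\delta$. The conflict probability is then at least $\varphi(2)/(\delta P)$, which exceeds $\Lambda(\delta/c)$ for large $\delta$.

*Part 2.* We may assume $1-p_2\ge\Lambda(\delta/c)$. Put $\xi=\delta^{-3}$, $T=c^2(1+2\xi)$, and
$$F_0(t)=-\log\frac{\Lambda(\delta/\sqrt t)}2=\frac{\delta^2}{2t}+3\log\frac\delta{\sqrt t}+\tfrac12\log(2\pi).$$
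Note that $F_0(T)=F_0(c^2)+o(1)$.

Let $\Omega$ be the given family on $\mathbb R^d$, and identify $\mathbb T$ with $[0,M)^d$. Let $f_0(h,x)$ and $g_0(h,x)$ indicate that $h(x/\sqrt{(1+\xi)d})$ equals 0 and 1, respectively. By symmetry, $2\int f_0P_tg_0$ is the probability that a uniform $x$ conflicts with $x+\sqrt t\,G$.

Take $d$ large, and then $M$ large. Outside an event of arbitrarily small probability, the step does not wrap around the torus for $t\le T+1$. Its rescaled length is then at most 1 for $t\le1+\xi/2$, and at least $c$ for $T\le t\le T+1$.

Set $f=\vartheta+(1-\vartheta)P_\vartheta f_0$, and define $g$ likewise. Then $\int fP_tg=\int f_0P_{t+2\vartheta}g_0+O(\vartheta)$. For small enough $\vartheta>0$ we get
$$F(t)\ge F_0(1)-o(1)\quad(0<t\le1),\qquad F(T)\le-\log\frac{1-p_2}2+o(1)\le F_0(T)+o(1).\tag{13}$$
Since $tF(t)$ is nondecreasing, $tF(t)=\delta^2/2+O(\log\delta)$ throughout $[1,T]$.

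Let $1+\delta^{-1/3}\le t\le T$, and put $\lambda=\sqrt{2F(t)}=(1+o(1))\delta/\sqrt t$. For $0\le u<1$,
$$F(t(1-u))\ge\frac{\delta^2}{2\max(1,t(1-u))}-O(\log\delta)\ge\big(1+\min(u,t-1)\big)F(t)-O(\log\delta).$$
As $t-1\ge\lambda^{-1/2}$ for large $\delta$, hypothesis (6) holds after rescaling time $t$ to 1. Lemma 4 gives
$$(tF)'\ge3\log\frac{\delta}{\sqrt t}+\tfrac12\log(2\pi)-\tfrac32-o(1)=(tF_0)'-o(1).$$
On $[1,1+\delta^{-1/3}]$ we have $(tF)'\ge0\ge(tF_0)'-O(\log\delta)$.

Integrate over $[1,T]$, starting from $F(1)\ge F_0(1)-o(1)$. This yields $F(T)\ge F_0(T)-o(1)$. By (13), $1-p_2\le(1+o(1))\Lambda(\delta/c)$. ∎

## 4. Approximate Similarity Search

### 4.1 The $(1,c)$-NN Problem

For $R=1$, the following is the algorithm of [17] with the new family. The masks used for $R>1$ are an instance of coordinate sampling [11].

**Algorithm B**

- **Pre-processing.** Draw $h_1,\ldots,h_w$ independently from $\mathcal H_\delta$, and let $\mathbf h=(h_1,\dots,h_w)$. If $R=1$, store $\mathbf h(s)$ for each data point $s$. Otherwise draw $R$ independent masks, each overwriting every position by $*$ independently with probability $1/2$. Store the $R$ masked copies of each $\mathbf h(s)$.
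- **Query.** Look up $\mathbf h(q)$. Report the owner of the first matching row if it lies within distance $c$ of $q$. Otherwise report "No".

The answer is correct whenever P1 and P2 hold. Define
$$W(L,\kappa)=2\sqrt\pi\;L\left(\frac L{c^3\kappa}\right)^{\frac1{c^2-1}}\left(\frac{\log(L/\kappa)}{c^2-1}\right)^{3/2}.$$

**Theorem 5.** *Fix $c>1$, let $n\to\infty$ and $0<\epsilon\le1/4$, and put $L=\log(n/\epsilon)$. In parts 1 and 3, Algorithm B uses one lookup and one distance computation, and each of P1 and P2 fails with probability at most $\epsilon$.*

1. ***One row per point.*** *With $\kappa=-\log(1-\epsilon)$, width $(1+o(1))W(L,\kappa)$ suffices.*
2. ***Optimality for independent ternions.*** *If $(p_1,p_2)$ is achievable, $p_1^w\ge1-\epsilon$ and $np_2^w\le\epsilon$, then $w\ge(1-o(1))W(L,\kappa)$ for the same $\kappa$.*
3. ***Several rows per point.*** *If $\kappa=\log(\epsilon R)$ lies in $[1,L/2]$, width $O(W(L,\kappa))$ suffices.*

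We compare this with [17] before giving the proof.

**One row.** Under the two requirements in part 2, the probabilities stated in their main theorem lead to width asymptotic to $10\cdot5^{1/(c^2-1)}W$. A factor 2 comes from their family, whose conflict probabilities at distances $1$ and $c$ are asymptotically half of ours. The remainder comes from their estimates. Their stated width also has an extra factor $1/\epsilon$, which is slack in their final calculation.

**Logarithmic width.** Take constant $\epsilon$ and $R=\lceil n^\eta\rceil$, with fixed $0<\eta<1/2$. Part 3 gives
$$w=O\big(\eta^{-1/(c^2-1)}\log^{3/2}(1/\eta)\,\log n\big)$$
for every fixed $c>1$. The extra rows thus remove the condition $c^2=\Omega(\log\log n)$.

**Proof of Theorem 5.** Let
$$r(\delta)=\frac{\Lambda(\delta/c)}{\Lambda(\delta)}=c^3e^{(c^2-1)\delta^2/(2c^2)}.$$
Solving $r(\delta)=K$ gives, as $K\to\infty$,
$$\frac1{\Lambda(\delta/c)}=(1+o(1))\,2\sqrt\pi\Big(\frac K{c^3}\Big)^{\frac1{c^2-1}}\Big(\frac{\log K}{c^2-1}\Big)^{3/2}.\tag{14}$$

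*Part 1.* Fix $\xi>0$. Choose $\delta$ with $r(\delta)=(1+2\xi)L/\kappa$, and let $w=\lceil(1+\xi)L/\Lambda(\delta/c)\rceil$. For large $n$, Theorem 1 gives $p_1^w\ge e^{-\kappa}=1-\epsilon$ and $np_2^w\le ne^{-L}=\epsilon$. These bound the failures of P1 and P2. Apply (14) and let $\xi\to0$.

*Part 2.* Among three mutually distant points, at most two pairs conflict. So $p_2\ge1/3$, and hence $w\ge L/\log3$. Define $\delta$ by $\Lambda(\delta)=\kappa/w$. Then $\delta\to\infty$ and $1-p_1\le\Lambda(\delta)$. Theorem 1 gives
$$L/w\le-\log p_2\le(1+o(1))\Lambda(\delta/c).$$
Thus $r(\delta)\ge(1-o(1))L/\kappa$ and $w\ge(1-o(1))L/\Lambda(\delta/c)$. Now apply (14).

*Part 3.* Let $\delta_0(c)$ be such that, for all $\delta\ge\delta_0$, far pairs conflict with probability at least $\Lambda(\delta/c)/2$. Take the least $\delta\ge\delta_0$ with $r(\delta)\ge14L/\kappa$, and let $w=\lceil12L/\Lambda(\delta/c)\rceil$. Then $w\Lambda(\delta)\le\kappa$, and $w=O(W(L,\kappa))$ by (14).

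A given row of a far point matches with probability at most $(1-\Lambda(\delta/c)/4)^w\le e^{-3L}$. Since $R\le e^{2L}$, a union bound shows that P2 fails with probability at most $\epsilon$.

Let $Z$ count the conflicts between $\mathbf h(s)$ and $\mathbf h(q)$ for a near pair. A mask hides all of them with probability $2^{-Z}$. So P1 fails with probability
$$\mathbb E(1-2^{-Z})^R\le\frac{\mathbb E\,2^Z}R\le\frac{(1+\Lambda(\delta))^w}R\le\frac{e^\kappa}R=\epsilon.\qquad∎$$

### 4.2 Schemes with Dependent Ternions

Theorem 1 does not exclude a narrow scheme in which the errors on near pairs all occur together, on one rare event. The next theorem covers such schemes. It also allows data and queries to be encoded differently.

**Theorem 6.** *Let $k$ be an integer with $1<c^2<k$, let $n\ge3$, and let $d\ge d_0(c,k)\log n$. If an oblivious scheme on $\mathbb R^d$ separates $n$ points, then for every integer $N\ge2$,*
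$$\log\frac{n-1}2\le\frac{8k^4}{k-c^2}\left[(N+1)^{k-1}\log(14RQ)+\frac{(2w+1)\log(eN)}N\right].\tag{15}$$
*In particular, if $c$ is fixed and $K=\log n/\log(14RQ)$ is sufficiently large, then*
$$w=\Omega\left(\frac{K^{1/\lfloor c^2\rfloor}}{\log K}\,\log n\right).\tag{16}$$

We note three consequences.

- For $RQ=(\log n)^{O(1)}$, the best exponent of $\log n$ in the width lies between $1+1/\lfloor c^2\rfloor$ and $1+1/(c^2-1)$. The two meet as $c^2$ increases to any integer $k\ge2$.
- For fixed $c$, width $O(\log n)$ forces $RQ=n^{\Omega(1)}$. Some polynomial overhead, as in Section 4.1, is therefore necessary.
- For $RQ=(\log n)^{O(1)}$, width $O(\log n)$ in all dimensions forces $c^2=\Omega(\log\log n/\log\log\log n)$. To see this, take $k=\lfloor c^2\rfloor+2$ and let $N$ be a large constant times $k^5$ in (15). The corresponding condition in [17] is thus nearly necessary.

For the proof, we express matching as set inclusion and join a near pair by a walk of $k$ independent Gaussian steps. We attach a set to each intermediate position so that the sets are nested along many walks. We then make the steps nearly parallel. This stretches the walk by almost $\sqrt k$, while the endpoints of a nested walk still match.

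The first lemma is an unbalanced variant of the large-rectangle argument for disjointness under product distributions [2, 5, 10], proved by dependent random choice. We allow a special value *void*, which contains no set, not even the empty one.

**Lemma 7.** *Let $A,B$ be independent random subsets of an $m$-element set, with $B$ possibly void. Suppose $\Pr[A\subseteq B]\ge p>0$. For every integer $N\ge2$ there is a fixed set $C$ with*
$$\Pr[A\subseteq C]\ge p^N/2,\qquad\Pr[C\subseteq B]\ge(p/2)^N(eN)^{-m/N}.$$

*Proof.* Take independent copies $B_1,\ldots,B_N$ of $B$. Call the tuple *good* if $\Pr_A[A\subseteq B_i\text{ for all }i]\ge p^N/2$. By Jensen's inequality, this probability has mean at least $p^N$. So the tuple is good with probability at least $p^N/2$. A good tuple has no void entry.

The sets $E_i=(\bigcap_{j\ne i}B_j)\setminus B_i$ are disjoint, so one has size at most $m/N$. By symmetry, with probability at least $p^N/(2N)\ge(p/2)^N$, the tuple is good and $|E_N|\le m/N$. Fix $B_1,\ldots,B_{N-1}$ so that this bound holds over $B_N$ alone.

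There are at most $(eN)^{m/N}$ sets of size at most $m/N$. So for some $E$, with probability at least $(p/2)^N(eN)^{-m/N}$, the tuple is good and $E_N=E$. On this event, $\bigcap_{j\le N}B_j$ equals the fixed set $C=(\bigcap_{j<N}B_j)\setminus E$. Both bounds follow. ∎

Let $x_0$ be uniform on $\mathbb T$, and let $x_j=x_{j-1}+G_j/\sqrt k$ for $1\le j\le k$. Here $G_1,\ldots,G_k$ is the stationary Markov chain of standard Gaussian vectors with successive correlation $\rho$, independent of $x_0$. We call this the *$\rho$-walk*. From now on, $\mathrm{vol}$ is the uniform probability measure on $\mathbb T$.

**Lemma 8.** *Let $0<\nu\le1/3$, and let $Z_0,\ldots,Z_k\subseteq\mathbb T$ with $\mathrm{vol}(Z_0)\ge\nu$. Suppose each $z\in Z_{j-1}$ has a set of allowed $j$-th steps $y$, of Gaussian measure at least $\nu$, all satisfying $z+y/\sqrt k\in Z_j$. Then for $0\le\rho<1$, the $\rho$-walk starts in $Z_0$ and takes only allowed steps with probability at least $\nu^{4k^2/(1-\rho)}$.*

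*Proof.* The states $(x_j,G_j)$ form a Markov chain, and each has law $\mathrm{vol}\otimes\gamma$. Put
$$\epsilon_j=(\nu/3)^{j+1},\qquad\tau_k=1,\qquad\tau_{j-1}=\tau_j(\nu/3)^{(j+2)/(1-\rho)}.$$
Call a state at level $j$ *bad* if its position lies in $Z_j$ and the probability that all later steps are allowed is less than $\tau_j$. We show by downward induction that bad states at level $j\ge1$ have measure at most $\epsilon_j$. There are none at level $k$.

Assume the claim at level $j\ge2$. The map $(z,y)\mapsto(z+y/\sqrt k,y)$ preserves measure. So, outside a set of volume at most $2\epsilon_j/\nu$, each $z\in Z_{j-1}$ has a set $E_z$ of allowed steps with $\gamma(E_z)\ge\nu/2$, none of which leads to a bad state.

For such $z$, we have
$$\Pr[G_j\in E_z\mid G_{j-1}=y]\ge(\epsilon_j\nu/2)^{1/(1-\rho)}$$
outside a set of $y$ of measure at most $\epsilon_j$. Otherwise that exceptional set and $E_z$ would violate (1). Whenever this inequality holds, $(z,y)$ is not bad at level $j-1$. The bad states therefore have measure at most $2\epsilon_j/\nu+\epsilon_j\le\epsilon_{j-1}$, completing the induction.

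With probability at least $\nu^2-\epsilon_1\ge(\nu/3)^2$, the walk starts in $Z_0$ and takes an allowed step to a state that is not bad. Since $2+\sum_{j=2}^k(j+2)\le2k^2$, the total probability is at least
$$(\nu/3)^2\tau_1\ge(\nu/3)^{2k^2/(1-\rho)}\ge\nu^{4k^2/(1-\rho)}.\qquad∎$$

**Lemma 9.** *Let $S,S'$ map $\mathbb T$ to subsets of an $m$-element set. For uniform $x$, put $p(t)=\Pr[S(x)\subseteq S'(x+\sqrt t\,G)]$, and suppose $p(1)>0$. For integers $k,N\ge2$ and $1\le T<k$,*
$$\log\frac1{p(T)}\le\frac{4k^4}{k-T}\left[(N+1)^{k-1}\log\frac4{p(1)}+\frac{m\log(eN)}N\right].$$

*Proof.* Let $\nu=(p(1)/4)^{(N+1)^{k-1}}(eN)^{-m/N}$. We construct sets $Z_j\subseteq\mathbb T$ and set-valued maps $C_j$, void outside $Z_j$. Start from $Z_k=\mathbb T$ and $C_k=S'$. For the $0$-walk, write $\pi_j=\Pr[S(x_0)\subseteq C_j(x_j)]$, so that $\pi_k=p(1)$.

For $j=k-1,\ldots,1$, let
$$Z_j=\{z:\ \Pr[S(x_0)\subseteq C_{j+1}(x_{j+1})\mid x_j=z]\ge\pi_{j+1}/2\}.$$
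This set has volume at least $\pi_{j+1}/2$. Given $x_j=z$, the points $x_0$ and $x_{j+1}$ are independent. For $z\in Z_j$, apply Lemma 7 to $A=S(x_0)$ and $B=C_{j+1}(x_{j+1})$, with $p=\pi_{j+1}/2$. Let $C_j(z)$ be the first set, in a fixed order, that satisfies its conclusion.

Then $\pi_j\ge\frac12(\pi_{j+1}/2)^{N+1}$, so $\pi_j/4\ge(\pi_{j+1}/4)^{N+1}$. By induction, $\pi_j/4\ge(p(1)/4)^{(N+1)^{k-j}}$. Consequently, for $z\in Z_j$,
$$\Pr[C_j(z)\subseteq C_{j+1}(z+G/\sqrt k)]\ge(\pi_{j+1}/4)^N(eN)^{-m/N}\ge\nu.$$
Finally, let $Z_0$ consist of those $z$ with $\Pr[S(z)\subseteq C_1(z+G/\sqrt k)]\ge\pi_1/2$, and put $C_0=S$ on $Z_0$. Then $\mathrm{vol}(Z_0)\ge\pi_1/2\ge\nu$.

Allow the $j$-th step when $C_{j-1}(x_{j-1})\subseteq C_j(x_j)$. A walk from $Z_0$ with only allowed steps satisfies $S(x_0)\subseteq S'(x_k)$.

The displacement of the $\rho$-walk is Gaussian, with variance $\frac1k\sum_{i,j}\rho^{|i-j|}$ per coordinate. This increases continuously from 1 to $k$, so choose $\rho$ to make it $T$. Since $1-\rho^{|i-j|}\le k(1-\rho)$, we have $k-T\le k^2(1-\rho)$. Lemma 8 now gives $p(T)\ge\nu^{4k^4/(k-T)}$. ∎

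**Proof of Theorem 6.** Put $T=(k+c^2)/2$. Draw a query $q$ uniformly from $\mathbb T$. The database consists of one point $q+G$ and $n-1$ points of the form $q+\sqrt T\,G$, all with independent Gaussians. Identify $\mathbb T$ with $[0,M)^d$ and divide all coordinates by $\sqrt{\theta d}$, where $\theta=\sqrt T/c$.

We have $1/\theta<1$ and $T/\theta>c^2$. Take $d\ge d_0\log n$ and $M$ large. By the chi-square tail bounds, with probability at least $0.9$ no step wraps around, the first point is within distance 1 of $q$, and all the others are farther than $c$.

So, with probability at least $0.45$, the first point is matched and no other point is. Fix the two maps of the scheme so that this remains true.

Call $q$ *heavy* if one of its keys matches some row of $q+\sqrt T\,G$ with probability greater than $2/(n-1)$. For a heavy query, all $n-1$ other points go unmatched with probability at most $e^{-2}<0.15$. Hence, with probability at least $0.3$, the query is not heavy and the first point is matched. Some fixed key index and row index account for probability at least $0.3/(RQ)$.

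For these indices, define subsets of $(\{1,\ldots,w\}\times\{0,1\})\cup\{\bot\}$ as follows.

- $S(q)$ contains $(i,b)$ when position $i$ of the key equals the bit $b$. It contains $\bot$ when $q$ is heavy.
- $S'(s)$ contains $(i,b)$ when $b$ matches position $i$ of the row. It never contains $\bot$.

Then $S(q)\subseteq S'(s)$ exactly when $q$ is not heavy and the key matches the row. Thus $p(1)\ge0.3/(RQ)$ and $p(T)\le2/(n-1)$. Lemma 9 with $m=2w+1$ gives (15).

For (16), take $k=\lfloor c^2\rfloor+1$. Let $N$ be a small constant times $K^{1/(k-1)}$, rounded down, so that the first term on the right of (15) is at most half of the left side. ∎

## 5. Related Work

LSH is due to Indyk and Motwani [11], and Gaussian projections with random shifts were used for it by Datar et al. [9]. For data-independent Euclidean LSH, Andoni and Indyk [1] achieved the exponent $1/c^2+o(1)$. O'Donnell, Wu and Zhou [15], improving on [14], proved it optimal by comparing noise stability at two noise rates. Our use of two heat-flow times follows that outline. Their bound does not apply to wildcard matching, and cell-probe bounds such as [16] do not apply to TCAMs.

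The closest work is that of Shinde et al. [17], to whom TLSH, the wildcard slabs and the one-lookup algorithm are due. We know of no later improvement to their dimension-free bounds, and of no earlier lower bound for TLSH. Bremler-Barr et al. [6] give a different approach to TCAM similarity search, based on encoding coordinate ranges.

Chen and Williams [7] reduce approximate proximity problems to orthogonal vectors and partial match in dimension $O(\log n)$, with a small polynomial overhead. Part 3 of Theorem 5 is in the same spirit. Its contribution is the explicit trade-off with a single lookup, complemented by Theorem 6.

The process in Section 3 is a Schrödinger bridge. Convexity of entropy along it is due to Léonard [12], and (4) is a form of the derivative formula of Conforti and Tamanini [8]. The new analytic step is Lemma 4.

The structure of disjointness under product distributions goes back to Babai, Frankl and Simon [2]. It was sharpened by Bottesch, Gavinsky and Klauck [5] and by Hunter, Milojević, Sudakov and Tomon [10]. The new step in Section 4.2 is to iterate such an argument along a walk and then straighten the walk.

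## 6. Conclusion

We have determined the optimal dimension-free TLSH trade-off for small conflict probabilities, and the resulting TCAM width, up to factors $1+o(1)$. For fixed $c$, logarithmic width is possible for oblivious schemes with an arbitrarily small polynomial overhead, and impossible with a subpolynomial one.

For dependent ternions, we have not closed the gap between the exponents $1+1/\lfloor c^2\rfloor$ and $1+1/(c^2-1)$. It vanishes as $c^2$ approaches an integer from below and is widest near $c=1$. Our lower bounds also leave open encodings that depend on the database.
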